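# Tight Bound on Online Algorithms for Every Boolean Constraint Satisfaction Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson's Algorithm for MAX-SAT assigns the variables one at a time. It sees the constraints on the current variable, but not the names of variables still to come. For every finite Boolean constraint language, we determine the best performance ratio of randomized online algorithms in this setting, against an oblivious adversary and with no limit on time or memory. The ratio equals a rounding gap defined by calibrated forecasts of an optimal assignment. For rational payoffs it is computable to any precision, and for every ε > 0 a linear-time algorithm that stores a constant number of bits per constraint comes within ε of it. For example, the ratio is $2^{1-k}$ for MAX $k$-CSP and $1/\sqrt2$ for MAX NAE-3-SAT with unit clauses. An example in which constraints are only partly disclosed shows that the characterization fails over larger domains.

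## 1. INTRODUCTION

Many of the simplest approximation algorithms for constraint satisfaction problems (CSPs) scan the variables once and never revise a decision. The prototype is Johnson's Algorithm [11] for MAX-SAT. Chen, Friesen, and Zheng [3] proved that its performance ratio is exactly 2/3. They stressed the shortage of techniques for finding tight ratios, and asked whether a simple modification of the algorithm does better.

For MAX-SAT the answer is now known. A random variable order improves on 2/3 [5]. Randomized decisions achieve 3/4 in any order [16, 2, 17], matching linear programming [9]. No online algorithm exceeds 3/4 [15], even if it sees each clause in full [13]. With less information than Johnson's Algorithm uses, the optimum is 2/3 [1]. These arguments are specific to clauses. Results covering all CSPs exist for polynomial time (under the Unique Games Conjecture) [18], for constant time [20], and for sketching [4]. We know of no such result for online algorithms.

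In this paper we prove one for Boolean variables. When a variable arrives, the algorithm receives the name, the weight, and a description of each constraint containing it. It is not told which future variables these constraints contain. For clauses of bounded length, this setting includes Models 0 and 1 of Pena and Borodin [14]. Model 1 is the one in which Johnson's Algorithm and the online 3/4-approximations operate. For each finite Boolean template Γ we define a number α(Γ) by an optimization over a single random constraint, and prove:

> *The supremum of the performance ratios of all randomized online algorithms for Γ is α(Γ).*

The theorem and its proof have several consequences in this setting.

- Finding the tight online ratio of a Boolean CSP to a given precision reduces to solving a finite linear program.
- One algorithm, with the same outline as Johnson's, is within ε of optimal for every Boolean CSP. Only its tables of constants depend on the problem and on ε.
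- Remembering the whole input, or solving the part seen so far exactly, does not improve the worst-case ratio.
- Online algorithms approach Trevisan's linear programming ratio $2^{1-k}$ for MAX $k$-CSP [19]. They do not always match linear programming. For MAX NAE-3-SAT with unit clauses their limit is $1/\sqrt2$, while linear programming gives at least $\sqrt3-1$.

The main obstacle is the algorithm's memory. In a hard instance, each variable plays different roles in different constraints. One constraint may have to disclose the optimal value of an earlier variable, while another must keep that value secret. An algorithm with memory can carry information from the first to the second. Over larger domains this does help it (Theorem 5.3). Our main lemma shows that for a single bit, one random schedule of disclosure can serve all roles at once.

Several ideas come from earlier work. Kesselheim, Molinaro, Patton, and Singla [12] design fractional online algorithms by following the posterior of the optimum and applying the minimax theorem. Our rule for choosing a forecast adapts Foster's calibration rule [8]. The hierarchy in Lemma 5.1 is related to Lalani's construction for MAX-SAT [13]. Lemma 4.2 is a discrete, simultaneous analogue of representing a martingale as a time-changed Brownian motion [7]. Lemma 4.4 is a choice of a random scale as in [6].

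Section 2 gives the definitions, and Section 3 the algorithm. Section 4 proves the main lemma. Section 5 derives the tight bound and discusses its limits. The Appendix evaluates α(Γ) for specific problems.

## 2. PRELIMINARY

A *type* τ has an arity $|\tau|\ge1$, a payoff function $f_\tau:\{0,1\}^{|\tau|}\to[0,1]$ that is not identically zero, and symbols $\sigma_1(\tau),\dots,\sigma_{|\tau|}(\tau)$ called *cards*. A *template* Γ is a finite nonempty set of types. Throughout, $k\ge2$ bounds the arities. We extend $f_\tau$ multilinearly to $[0,1]^{|\tau|}$. The extension is 1-Lipschitz in each argument.

An *instance* has variables $x_1,\dots,x_n$ and named constraints. A constraint $C$ has a type τ, a weight $w_C>0$, and indices $t_1<\dots<t_{|\tau|}$. It pays $w_Cf_\tau(x_{t_1},\dots,x_{t_{|\tau|}})$. The largest total payoff is denoted OPT.

An *online algorithm* assigns $x_1,\dots,x_n$ in order. Before assigning $x_t$, it receives the name and weight of each constraint containing $x_t$, together with the card $\sigma_j(\tau)$ if $x_t$ is its $j$th variable. The algorithm may be randomized and may use unlimited time and memory. It has *performance ratio* $c$ if its expected payoff is at least $c\cdot\mathrm{OPT}$ on every fixed instance.

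The cards specify how much is disclosed. An ordinary CSP, given by a finite family of functions, has a *standard template*. It has one type for each function and each arrival order of its arguments, and a card shows the function and the argument occupied by the current variable. In Model 1 for MAX-SAT, a card shows only the length of the clause and the sign of the current literal.

A *record* is a tuple $r=(\tau;\pi_1,\dots,\pi_{|\tau|};y_1,\dots,y_{|\tau|})$ with *forecasts* $\pi_j\in[0,1]$ and bits $y_j$. For $j\le|\tau|$, its $j$th *history* is
$$H_j=(\sigma_1(\tau),\pi_1,\dots,\sigma_j(\tau),\pi_j).$$
One should think of $y$ as the optimal assignment on a constraint, and of $\pi_j$ as the probability that $y_j=1$ as judged when that variable arrives.

**DEFINITION.** A finitely supported distribution μ on records, with rational probabilities, is *calibrated* if $\Pr[y_j=1\mid H_j]=\pi_j$ for every $j$ and every history of positive probability. Put
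$$\mathrm{opt}(\mu)=\mathbb E f_\tau(y),\qquad \mathrm{val}(\mu)=\max_{q:[0,1]\to[0,1]}\mathbb E f_\tau\big(q(\pi_1),\dots,q(\pi_{|\tau|})\big).$$
Let α(Γ) be the infimum of $\mathrm{val}(\mu)/\mathrm{opt}(\mu)$ over calibrated μ with $\mathrm{opt}(\mu)>0$.

A single record in which $\pi=y$ maximizes $f_\tau$ shows that $\alpha(\Gamma)\le1$. Note that calibration allows later cards and forecasts to carry information about $y_j$.

## 3. THE FORECASTING ALGORITHM

Let $1/\delta$ be a positive even integer and let $G=\{0,\delta,2\delta,\dots,1\}$. Put $\varphi=\min_\tau f_\tau(\frac12,\dots,\frac12)>0$.

**LEMMA 3.1.** *Let $\gamma=\alpha(\Gamma)/(1+2k\delta/\varphi)$. There are a distribution $\mathcal Q$ on maps $q:G\to G$ and real numbers $\lambda(H)$ such that every record with forecasts in $G$ satisfies*
$$\mathbb E_{q\sim\mathcal Q}f_\tau\big(q(\pi_1),\dots,q(\pi_{|\tau|})\big)-\gamma f_\tau(y)\ \ge\ \sum_{j}\Big(\lambda(H_j)(y_j-\pi_j)+\delta|\lambda(H_j)|\Big).\tag{1}$$

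*Proof.* Let $P$ be the polytope of distributions on these records that satisfy, for every $j$, every history $H$ and both signs,
$$\mathbb E\big[\mathbf 1\{H_j=H\}\,(\delta\pm(y_j-\pi_j))\big]\ge0.\tag{2}$$
For $\mu\in P$, let $V(\mu)$ be the maximum in the definition of val, restricted to maps $G\to G$.

If μ is rational, changing each $y_j$ with probability at most δ makes it calibrated. This lowers opt by at most $k\delta$. Rounding the values of $q$ to $G$ costs at most another $k\delta$. Hence $V(\mu)\ge\alpha(\Gamma)\,\mathrm{opt}(\mu)-2k\delta$. The map $q\equiv\frac12$ gives $V(\mu)\ge\varphi$. Together these imply $V(\mu)\ge\gamma\,\mathrm{opt}(\mu)$. Rational points are dense in $P$, so this holds throughout $P$.

By the minimax theorem, there is a $\mathcal Q$ for which the left side of (1) has nonnegative mean under every $\mu\in P$. By Farkas' lemma, that left side dominates a combination of the integrands in (2) with coefficients $\lambda^\pm(H)\ge0$. Take $\lambda=\lambda^+-\lambda^-$. ∎

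The algorithm is given in Fig. 1. The numbers λ take the place of Johnson's clause measures.

> **Forecasting Algorithm.**
>
> 1. Draw $q\sim\mathcal Q$. Each constraint $C$ starts with an empty history $h_C$.
> 2. **for** $t=1$ **to** $n$ **do**
>    - For $\pi\in G$, let $\Lambda_t(\pi)=\sum_{C\ni x_t}w_C\,\lambda(h_C,\sigma_C,\pi)$, where $\sigma_C$ is the card shown by $C$.
>    - **if** $\Lambda_t(0)\ge0$ **then** $p_t=0$;
>    - **else if** $\Lambda_t(1)\le0$ **then** $p_t=1$;
>    - **else** find π with $\Lambda_t(\pi)<0\le\Lambda_t(\pi+\delta)$, and draw $p_t\in\{\pi,\pi+\delta\}$ so that $\mathbb E\Lambda_t(p_t)=0$.
>    - Set $x_t=1$ with probability $q(p_t)$. Append $(\sigma_C,p_t)$ to $h_C$ for each $C\ni x_t$.

FIG. 1. The Forecasting Algorithm.

**LEMMA 3.2.** *If $(\gamma,\mathcal Q,\lambda)$ satisfies (1), then the Forecasting Algorithm has performance ratio γ.*

*Proof.* Let $y$ be an optimal assignment. The forecasts $p_t$ do not depend on $q$ or on the assigned values. Summing (1) over the constraints with their weights gives
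$$\mathbb E[\text{payoff}\mid p_1,\dots,p_n]-\gamma\,\mathrm{OPT}\ \ge\ \sum_t\Big(\Lambda_t(p_t)(y_t-p_t)+\delta|\Lambda_t(p_t)|\Big).$$
In the first two cases of the algorithm, the $t$th term is nonnegative. In the third, it is at least $\Lambda_t(p_t)(y_t-\pi)$, which has mean zero given the earlier forecasts. ∎

## 4. THE MAIN LEMMA

We describe the life of one constraint by a coin-tossing process. Let Σ be a finite alphabet and let ω be uniform in $\Sigma^T$. A *script* assigns to each ω a type τ, times $1\le t_1<\dots<t_{|\tau|}\le T$, and bits $y_1,\dots,y_{|\tau|}$. We require that $\omega_{<t}=(\omega_1,\dots,\omega_{t-1})$ determine whether position $j$ exists and has $t_j=t$, and if so, determine the card $\sigma_j(\tau)$.

When $t_j=t$, the *residual* of position $j$ is the function
$$g_j:(\omega_t,\dots,\omega_T)\mapsto y_j,$$
with $\omega_{<t}$ held fixed. Let $\mathrm{Aut}_t$ be the group of maps on strings $(\omega_t,\dots,\omega_T)$ that apply to each symbol a permutation of Σ determined by the preceding symbols of the string. The *class* $\mathrm{cl}_j$ consists of $t$ and the orbit $\{g_j\circ\psi:\psi\in\mathrm{Aut}_t\}$. It describes how and when $y_j$ will be disclosed, and is a finite form of the adapted distribution of Hoover and Keisler [10]. A *table* is a map from classes to $[0,1]$.

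Section 5 shows that any online algorithm can be forced to behave like a table. A class generally contains far more information than a forecast. The main lemma makes this extra information useless.

**LEMMA 4.1.** *For every calibrated μ and every ε > 0, there are Σ, $T$, and a distribution on scripts such that $\mathbb E f_\tau(y)\ge\mathrm{opt}(\mu)-\varepsilon$ and, for every table $q$,*
$$\mathbb E f_\tau\big(q(\mathrm{cl}_1),\dots,q(\mathrm{cl}_{|\tau|})\big)\le\mathrm{val}(\mu)+\varepsilon .$$

We need three tools. The first makes the manner in which a bit is disclosed depend only on its forecast. The second makes the timing of the disclosure the same for all roles. The third hides the position of a variable in its constraint.

**LEMMA 4.2.** *Let μ be calibrated and let ε > 0. There are an integer $R$, functions $Y_\pi$ from finite sequences of signs to $\{0,1\}$, and a deterministic procedure with the following properties. The procedure reads independent fair signs in $k+1$ phases of $R$ signs each.*

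*(a) It outputs a record in the support of μ, whose law is within total variation distance ε of μ. By the end of phase $j\le k$ it has determined whether $|\tau|\ge j$ and, if so, the history $H_j$.*

*(b) If $|\tau|\ge j$, then after phase $j$ it passes some of the signs, possibly negated, to "walker $j$." Whether a sign is passed or negated is decided before the sign is read.*

*(c) With probability at least $1-\varepsilon$, for all $j\le|\tau|$, the function $Y_{\pi_j}$ equals $y_j$ on every sequence that begins with the signs passed to walker $j$.*

*Proof.* **Questions.** Disclose a record $r\sim\mu$ through yes/no questions. In phase $j\le k$, ask for the bits of an encoding of $H_j$, with a special code for $|\tau|<j$. In phase $k+1$, ask for the bits of an encoding of $r$. Pad the phases to equal length, and let $N$ be the total number of questions.

By calibration, the conditional probability that $y_j=1$ is $\pi_j$ at the end of phase $j$. Consider a later question whose answer $\beta\in\{0,1\}$ has conditional mean $p\in(0,1)$. It changes that probability by $c_j(\beta-p)$, where $c_j\in[-1,1]$ is rational and is determined by the earlier answers. Therefore
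$$y_j=\pi_j+\sum c_j(\beta-p),\tag{3}$$
where the sum is over such questions. Let $Q$ be a common denominator of all the slopes $c_j$ that can occur.

**A walk that can be run at several speeds.** Fix a small θ > 0. Choose a finite nonempty set $\mathcal A$ of positive integers with
$$|s\mathcal A\,\triangle\,Q\mathcal A|\le\theta|\mathcal A|\qquad(s=1,\dots,Q).\tag{4}$$
The products of the primes up to $Q$, with all exponents below a large bound, form such a set.

Fix a small $h>0$. The *standard walk* has one step for each pair $(a,i)$ with $a\in\mathcal A$ and $i\ge1$. The steps are ordered by the key $i/a^2$, with ties broken by $a$. Step $(a,i)$ moves by $h/a$ times the next sign supplied. The pattern of step sizes is periodic in the key, with period 1.

A *round* consists of signs $\xi_{b,i}$ for $b\in\bigcup_{s=1}^Q s\mathcal A$ and $1\le i\le b^2$. They are read in the order of $i/b^2$, with ties broken by $b$. Let $s$ be an integer with $1\le|s|\le Q$. A walker running at *speed* $s$ receives the signs $\mathrm{sgn}(s)\,\xi_{b,i}$ with $b\in|s|\mathcal A$. The correspondence $(a,i)\leftrightarrow(|s|a,i)$ preserves order, so these signs drive exactly $s^2$ periods of the standard walk. The walker's displacement in the round is
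$$sh\sum_{b\in|s|\mathcal A}V_b,\qquad\text{where } V_b=\frac1b\sum_{i\le b^2}\xi_{b,i}.$$
A walker at speed 0 receives nothing.

The $V_b$ are independent with mean 0 and variance 1. Let $\Delta_s$ denote the displacement at speed $s$. Then (4) gives
$$\mathbb E\big(\Delta_s-\tfrac sQ\Delta_Q\big)^2\le\theta\,\mathbb E\Delta_Q^2 .\tag{5}$$

**The procedure.** Walker $j$ follows the standard walk from $\pi_j$, starting after phase $j$. A question with $p\in\{0,1\}$ receives its forced answer. For any other question, start a new *pilot* walk at $p$. Run rounds with the pilot at speed $Q$ and each existing walker $j$ at speed $Qc_j$. Stop when the pilot is outside $(0,1)$ at the end of a round, or when a fixed cap on the number of rounds is reached. If $Z$ is the pilot's final position, answer $\beta=1$ when $Z\ge1$, and $\beta=0$ otherwise. Unused rounds are read and ignored, so that all phases have the same length $R$.

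Choose $h$ small and then the cap large, so that $|Z-p|\le2$ and $\mathbb E|Z-\beta|\le\theta$ for every question. Since $\mathbb EZ=p$, each answer has the correct conditional probability up to θ. The output law is therefore within $N\theta$ of μ.

During one question, walker $j$ moves by $c_j(Z-p)$ plus an error. The error is a sum of martingale differences, so by (5) its second moment is at most $\theta\,\mathbb E(Z-p)^2\le4\theta$. Let $W_j$ be the walker's final position. By (3), conditionally on the walker being started,
$$\mathbb E|W_j-y_j|\le\kappa:=N(\theta+2\sqrt\theta).$$

Put $\eta=\sqrt\kappa$, which is less than $\frac12$ for small θ. Let $Y_\pi=1$ if the standard walk from π, driven by the given signs, leaves $(\eta,1-\eta)$ and first does so on the upper side. An exit at the starting point counts. Let $Y_\pi=0$ otherwise.

Walker $j$ fails to exit with probability at most $\kappa/\eta$. Its position is a martingale, so optional stopping gives
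$$\Pr[y_j=1,\ \text{lower exit}]\le\mathbb E[W_j\,\mathbf 1\{\text{lower exit}\}]+\kappa\le\eta+\kappa .$$
The same bound holds for $y_j=0$ and an upper exit. Thus (c) fails with probability at most $k(3\eta+2\kappa)$. Since $N$ depends only on μ, a small enough θ proves the lemma. ∎

The walkers move at moments that depend on their roles. We next conceal this dependence.

A *timetable* of length $T$ reads digits $d_1,\dots,d_T\in\{1,\dots,M\}$ and marks some of the instants $1,\dots,T$. Whether it marks $t$ is determined by $d_1,\dots,d_{t-1}$. To *shift* a digit $d$ is to replace it by $d-1$ if $d>1$, and by $M$ if $d=1$. In the latter case the shift *fails*.

**LEMMA 4.3.** *For all $m\ge0$, $S\ge1$ and $M\ge2$, there are two timetables of equal length, the calendar and the clock, and a steering rule, such that:*

*(a) The calendar always marks exactly $S$ instants $T_1<\dots<T_S$, called slots. The clock always marks at most $m$ instants.*

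*(b) Suppose that at most $m$ slots are requested, and that the decision on slot $e$ is announced just after instant $T_{e-1}$, where $T_0=0$. The steering rule shifts at most $m$ digits. It decides on each shift before reading the digit, and it shifts nothing before the first request is announced. If no shift fails, then the instants up to $T_S$ that the clock marks on the shifted string are exactly the requested slots of the original string.*

*Proof.* We use induction on $m$. For $m=0$ take length $S$. The calendar marks every instant, and the clock marks none.

Suppose that the system for $m-1$ has length $L$. A *block of depth $L+1$* is a single instant. A *block of depth $i\le L$* consists of an *input instant*, a *choice instant*, and then $M+1$ consecutive blocks of depth $i+1$, numbered $0,\dots,M$. The new time axis is a block of depth 1. To *descend* in a block means to read the digit $d$ at its choice instant, pass to sub-block $d$, and repeat until a single instant is reached.

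From a timetable $\mathcal T$ of length $L$ we build a timetable $\mathcal T^+$. It starts in the block of depth 1. In its block of depth $i\le L$ it does the following.

1. It gives the digit at the input instant to $\mathcal T$ as the $i$th digit.
2. It reads the digit $d$ at the choice instant.
3. If $\mathcal T$ marks $i$, it descends in sub-block $d-1$ and marks the instant reached.
4. It continues in sub-block $d$.

The new calendar is (old calendar)$^+$. The new clock is (old clock)$^+$, except that it also marks the block of depth $L+1$ in which it ends. Property (a) is immediate.

To serve the first $m-1$ requests, apply the old steering rule at the input instants used by the calendar in step 1, and withhold any further request from it. The old rule receives its announcements in time, because the slot created at depth $i$ precedes the calendar's block of depth $i+1$. If no shift fails, the clock follows the calendar through the same blocks and joins exactly the descents of these requested slots. If there is no $m$th request, all its other marks come after $T_S$.

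Suppose that the $m$th request is for the slot created at depth $i$. Shift the digit $d$ at the choice instant of the calendar's block of depth $i$. If no shift fails, the clock continues in sub-block $d-1$. The old clock has used all of its $m-1$ marks, so step 3 never applies again. The clock therefore follows the calendar's descent in sub-block $d-1$ and places its last mark on the requested slot. ∎

**LEMMA 4.4.** *For every calibrated μ and every ε > 0, there are an integer $L$ and a distribution on tuples $1\le\ell_1<\dots<\ell_k\le L$ with the following property. For all maps $q_1,\dots,q_L:[0,1]\to[0,1]$, and for $r\sim\mu$ independent of the tuple,*
$$\mathbb E f_\tau\big(q_{\ell_1}(\pi_1),\dots,q_{\ell_{|\tau|}}(\pi_{|\tau|})\big)\le\mathrm{val}(\mu)+\varepsilon .$$

*Proof.* Let Π be the set of forecasts used by μ. Identify $1,\dots,L$ with the leaves of a complete $k$-ary tree of depth $J$. Choose a uniform depth in $\{0,\dots,J-1\}$ and a uniform node $u$ at that depth. Independently for each $j$, let $\ell_j$ be a uniform leaf below the $j$th child $u_j$ of $u$.

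For a node $v$, let $q_v\in[0,1]^\Pi$ be the average of $q_\ell$ over the leaves below $v$. Given $u$, the expectation in the lemma equals $\mathbb Ef_\tau(q_{u_1}(\pi_1),q_{u_2}(\pi_2),\dots)$ by multilinearity. This is at most $\mathrm{val}(\mu)+\sum_j\|q_{u_j}-q_u\|_2$.

Along a random path from the root, $q_v$ is a martingale, so its expected squared increments sum to at most $|\Pi|$. The expected error is therefore at most $k\sqrt{|\Pi|/J}$. Take $J$ large. ∎

*Proof of Lemma 4.1.* Apply Lemmas 4.2 and 4.4 with ε/3. Apply Lemma 4.3 with $m=(k+1)R$, $S=(L+1)R$ and $M\ge3km/\varepsilon$, and let $T$ be the length of its timetables. Take $\Sigma=\{1,\dots,M\}\times\{\pm1\}$, so that each instant carries a digit and a sign. Divide the slots into $L+1$ consecutive *segments* of $R$ slots each.

Draw $(\ell_1,\dots,\ell_k)$ as in Lemma 4.4 and put $\ell_{k+1}=L+1$. These numbers define the following script. Run the procedure of Lemma 4.2, using in phase $j$ the signs at the slots of segment $\ell_j$. The type τ is that of the output record $r$, and $t_j=T_{\ell_jR}+1$. Lemma 4.2(a) gives the required condition on times and cards.

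It remains to define the bits of the script. For $\omega\in\Sigma^T$, let $U_\pi(\omega)$ be the value of $Y_\pi$ on the signs at the instants marked by the clock. Walker $j$ requests the slots whose signs are passed to it. Obtain $\omega^j$ from ω by shifting digits as the steering rule directs for these requests, and by negating signs as the procedure directs for walker $j$. The $j$th bit of the script is
$$y'_j=U_{\pi_j}(\omega^j).$$

Each shift fails with probability $1/M$, so some shift fails with probability at most $km/M\le\varepsilon/3$. If none fails and the event in Lemma 4.2(c) holds, then $y'$ equals the vector $y$ of the record $r$. With Lemma 4.2(a), this gives $\mathbb Ef_\tau(y')\ge\mathrm{opt}(\mu)-\varepsilon$.

Now consider the classes. The map $\omega\mapsto\omega^j$ belongs to $\mathrm{Aut}_1$, and it changes no symbol before $t_j$. Hence the residual of position $j$ lies in the orbit of $U_{\pi_j}(\omega_{<t_j},\cdot)$. By Lemma 4.3(b) with no requests, the clock marks nothing before $t_j$, so this function does not depend on the signs in $\omega_{<t_j}$. Consequently
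$$\mathrm{cl}_j=\mathrm{cl}(d,\ell_j,\pi_j),$$
where $d$ is the digit string of ω and the function cl is the same for all $j$.

Given $d$ and $(\ell_1,\dots,\ell_k)$, the signs at the slots are independent and fair. So $r$, $d$ and the tuple are independent. Fix a table $q$, condition on $d$, and apply Lemma 4.4 to the maps $q_\ell(\pi)=q(\mathrm{cl}(d,\ell,\pi))$. The law of $r$ is within ε/3 of μ, so the expected payoff is at most $\mathrm{val}(\mu)+2\varepsilon/3$. ∎

## 5. TIGHT BOUND FOR ONLINE ALGORITHMS

We now turn scripts into instances. Positions with the same residual will share a variable. Random elements of $\mathrm{Aut}_t$ prevent the algorithm from coordinating its decisions within a constraint.

**LEMMA 5.1.** *For every distribution on scripts and every ε > 0, there is a random instance with a fixed number $m$ of constraints, all of weight 1, such that $\mathbb E\,\mathrm{OPT}\ge m\,\mathbb Ef_\tau(y)$ and every online algorithm has expected payoff at most*
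$$m\Big(\max_{q}\mathbb Ef_\tau\big(q(\mathrm{cl}_1),\dots,q(\mathrm{cl}_{|\tau|})\big)+\varepsilon\Big).$$

*Proof.* **The instance.** Take a complete $K$-ary tree with its leaves at level 0 and its root at level $T$. Give the nodes independent *data* as follows.

- Each leaf receives a random script.
- Each other node $u$ receives a uniform symbol $c_u\in\Sigma$.
- Each node $u$ at a level $t<T$ also receives a uniform $\psi_u\in\mathrm{Aut}_{t+1}$.

Let $\mathcal F_t$ denote the data of all nodes at levels below $t$.

Define strings from the top down. At the root, $X=c_{\rm root}$. At an inner node $u$ with parent $v$, put $X_u=(c_u,\psi_u(X_v))$. At a leaf $u$ with parent $v$, put $\omega=\psi_u(X_v)\in\Sigma^T$.

Fix a leaf, and let $u_0,\dots,u_T$ be its path to the root. Then
$$(\omega_t,\dots,\omega_T)=\Psi_t(X_{u_t})$$
for maps $\Psi_t\in\mathrm{Aut}_t$ defined as follows. We have $\Psi_1=\psi_{u_0}$ and $\Psi_{t+1}=\Psi_t'\circ\psi_{u_t}$, where $\Psi_t'$ is the action of $\Psi_t$ on the remaining symbols when the first symbol is $c_{u_t}$. Both $\Psi_t$ and $\omega_{<t}$ are determined by $\mathcal F_t$. Moreover, each term of the sequence $\Psi_1,\omega_1,\Psi_2,\omega_2,\dots$ is uniform given the script and the preceding terms. Hence
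$$\text{the script, }\ \omega,\ \Psi_1,\dots,\Psi_T\ \text{ are independent, and }\omega\text{ and each }\Psi_t\text{ are uniform.}\tag{6}$$

The variables are the pairs $(v,g)$, where $v$ is a node at a level $t\ge1$ and $g:\Sigma^{T-t+1}\to\{0,1\}$. They arrive level by level, in a fixed order. Each leaf is a constraint, whose type is given by its script at its string ω. If $t_j=t$, its $j$th variable is $(u_t,\,g_j\circ\Psi_t)$.

The assignment $(v,g)\mapsto g(X_v)$ gives this variable the value $y_j$. This proves the bound on OPT.

**The algorithm.** We may fix the algorithm's random choices. Everything it sees through level $t$ is determined by $\mathcal F_t$. For a node $v$ at level $t$, let $A_v(g)$ be the value it assigns to $(v,g)$. Then $A_v$ is determined by $\mathcal F_t$ and has entropy at most $B=2^{|\Sigma|^T}$, a number independent of $K$.

For a leaf, let $D_t$ be the data of $u_t$, and put $D=(D_0,\dots,D_T)$ and $A=(A_{u_1},\dots,A_{u_T})$. The variable $D_t$ is independent of $\mathcal F_t$, while $D_0,\dots,D_{t-1}$ and $A_{u_1},\dots,A_{u_t}$ are determined by $\mathcal F_t$. The chain rule for mutual information gives
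$$I(D;A)\le\sum_{t=0}^{T-1}I\big(D_t;\,A_{u_{t+1}},\dots,A_{u_T}\mid\mathcal F_t\big).$$

The $K$ children of $u_{t+1}$ have independent data given $\mathcal F_t$, and they have the same ancestors. So the $t$th term, summed over these $K$ choices of $u_t$, is at most $TB$. The average of $I(D;A)$ over the leaves is thus at most $T^2B/K$.

The payoff of a leaf is a function of $(D,A)$ with values in $[0,1]$. By Pinsker's inequality, treating $D$ and $A$ as independent changes the average expected payoff by at most $\sqrt{T^2B/K}$. This is at most ε for large $K$.

Finally, fix $A$ and draw $D$ independently. Position $j$ receives the value $A_{u_t}(g_j\circ\Psi_t)$, where $t=t_j$. The times $t_j$ are distinct, so by (6) these values are independent given the script and ω. The mean of the $j$th value is the average of $A_{u_t}$ over the orbit of $g_j$, which depends only on $\mathrm{cl}_j$. These averages form a table, and the lemma follows. ∎

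**THEOREM 5.2.** *Let Γ be a finite Boolean template, in the online model of Section 2.*

*(a) No randomized online algorithm has performance ratio greater than α(Γ), even on instances with all weights equal to 1.*

*(b) For every ε > 0, the Forecasting Algorithm with a suitable δ has performance ratio at least $\alpha(\Gamma)-\varepsilon$. For fixed Γ and ε, it uses a linear number of arithmetic operations and stores a history of $O(1)$ bits per constraint.*

*(c) If the payoffs are rational, then α(Γ) can be computed from Γ to any prescribed precision, together with the constants needed in (b).*

*Proof.* Suppose that an algorithm has ratio $c$, and let μ be calibrated. Lemmas 4.1 and 5.1 give
$$c\,(\mathrm{opt}(\mu)-\varepsilon)\le\mathrm{val}(\mu)+2\varepsilon$$
for every ε > 0. This proves (a). Part (b) follows from Lemmas 3.1 and 3.2.

For (c), maximize γ subject to (1). After writing $\lambda=\lambda^+-\lambda^-$, this is a finite linear program in $\gamma$, $\mathcal Q$ and $\lambda^\pm$. Its value is at least $\alpha(\Gamma)/(1+2k\delta/\varphi)$ by Lemma 3.1. It is at most α(Γ) by Lemma 3.2 and part (a). ∎

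The definition of α(Γ) makes sense over any finite domain, with forecasts and their images under $q$ taken to be distributions on the domain. Lemma 4.2, however, relies on the fact that a belief about one bit moves along a line. Two bits can be disclosed in either order, and an algorithm can exploit this.

**THEOREM 5.3.** *There is a template over a domain of size 8, whose cards disclose only part of the type, for which $\alpha(\Gamma)\le13/25$ and some online algorithm has performance ratio $7/13>13/25$.*

*Proof.* A value is a triple $x=(x^1,x^2,x^3)\in\{0,1\}^2\times\{1,2\}$. A type consists of a *kind* $i\in\{1,2\}$ and bits $s^1,s^2$. It has arity 2. Up to scaling, its payoff on $(x,z)$ is
$$[x^1=s^1]+[x^2=s^2]+[z^{3-i}=s^{3-i}]+\tfrac14[x^3=i].$$
The first card shows $i$. The second shows $i$ and $s^i$. Call the first three terms *tests*.

Choose the type uniformly, and put $y_1=(s^1,s^2,1)$ and $y_2=(s^{3-i},s^{3-i},1)$. Use the unconditional laws of $y_1$ and $y_2$ as forecasts. This distribution is calibrated, with $\mathrm{opt}=3+\frac18$ and $\mathrm{val}=\frac32+\frac18$. Thus $\alpha(\Gamma)\le13/25$.

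For the algorithm, let $w_1,w_2$ be the total weights of the constraints of each kind in which the current variable $x$ comes first. Set $x^3$ to the heavier kind. Split these constraints into pieces, and pair weight $\min(w_1,w_2)$ of kind 1 with pieces of equal weight of kind 2.

In each pair, consider the piece whose second variable $z$ arrives later, breaking ties arbitrarily. If its kind is $i$, it *recommends* for $z^{3-i}$ the bit on its partner's second card. To set a coordinate that occurs in tests of total weight $W$, follow each recommendation of weight $w$ with probability $w/(4W)$. With the remaining probability, toss a fair coin.

For the analysis, normalize the total weight of the constraints to 1, and let $g=\sum_x\max(w_1,w_2)\le1$. The recommendations have total weight $1-g$. Suppose that an optimal assignment fails tests of total weight η, so that $\mathrm{OPT}=3-\eta+g/4$. A recommendation can disagree with this assignment only if a test in its pair fails. So the disagreeing recommendations have weight at most η.

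Compared with a fair coin, a disagreeing recommendation loses at most $w/8$. An agreeing one gains $w/8-w\eta'/(4W)$, where $\eta'$ is the weight of the failed tests on its coordinate. The recommendations for one coordinate have weight at most $W$. The expected payoff is therefore at least
$$\frac32+\frac{1-g}8-\frac\eta2+\frac g4\ \ge\ \frac7{13}\Big(3-\eta+\frac g4\Big).\qquad∎$$

Two questions remain open.

First, our hard instances keep the names of future variables secret. For MAX-SAT these names do not change the optimal ratio [15, 13]. We do not know the optimal ratio of a general Boolean CSP when they are shown.

Second, Theorem 5.2 concerns randomized algorithms. The gap between 2/3 and 3/4 for MAX-SAT shows that deterministic algorithms need a different answer. Is the optimal deterministic ratio computable? Is the optimal randomized ratio computable over larger domains?

## APPENDIX

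Theorem 5.2 reduces a question about all online algorithms to a calculation on one constraint. We give three examples.

**THEOREM A.1.** *For standard Boolean templates, the supremum of the online performance ratios is:*

*(a) $2^{1-k}$ for MAX $k$-CSP;*

*(b) $\min_f a_0/(a_0+|a_{12}|)$ for any finite family of functions of arity at most 2 that is closed under negating arguments, where $f=a_0+a_1z_1+a_2z_2+a_{12}z_1z_2$ in ±1 notation;*

*(c) $1/\sqrt2$ for unit clauses together with not-all-equal constraints on three literals.*

*For the problem in (c), rounding the basic linear programming relaxation achieves ratio at least $\sqrt3-1$.*

*Proof.* The function appears on the first card, so conditioning on it preserves calibration. We do so when proving lower bounds on α(Γ).

(a) Use $q(p)=(p+(k-1)/2)/k$. Then $1-q(p)=q(1-p)$, and $q(p)^k\ge2^{1-k}p$ by the arithmetic–geometric mean inequality. By linearity it suffices to treat the indicator of a single assignment $z$.

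The sequence $m_j=\Pr[y=z\mid H_j]$ is a martingale. By calibration, the rounded $j$th variable agrees with $z$ with probability at least $q(m_j)$. Powers of $q$ are convex, so Jensen's inequality, applied backwards in $j$, gives
$$\mathbb E\prod_jq(m_j)\ge\mathbb E\,q(m_1)^k\ge2^{1-k}\Pr[y=z].$$

For the upper bound, take a uniformly random conjunction of $k$ literals, with all forecasts equal to $\frac12$. Let $y$ be its satisfying assignment or the complement, with equal probability. Then $\mathrm{opt}=\frac12$ and $\mathrm{val}=2^{-k}$.

In the remaining parts we use ±1 values $z_j$ and forecasts $u_j=\mathbb E[z_j\mid H_j]$.

(b) Let $c$ be the stated minimum. Rounding each variable to mean $u_j$ preserves the linear terms in expectation. Since $\mathbb E[u_1u_2]=\mathbb E[u_1z_2]$, it loses
$$a_{12}\,\mathbb E[(z_1-u_1)z_2]\le|a_{12}|\,\mathbb E(1-u_1^2)\le|a_{12}|.$$
Use this rounding with probability $c$, and uniform rounding otherwise. The expected payoff is at least $c\,\mathbb Ef(z)-c|a_{12}|+(1-c)a_0\ge c\,\mathbb Ef(z)$.

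For the upper bound, we may assume $c<1$. Negate the arguments of a minimizing $f$ independently at random, and take both forecasts to be 0. Let $z$ be uniform on the two points that maximize the quadratic term. Then $\mathrm{opt}=a_0+|a_{12}|$ and $\mathrm{val}=a_0$.

(c) Let $z_j$ and $u_j$ refer to literals. Round to mean $bu_j$, where $b=\sqrt2-1$. A unit clause retains at least the fraction $(1+b)/2=1/\sqrt2$ of its payoff under $z$. A not-all-equal constraint pays
$$\tfrac34-\tfrac{b^2}4E,\qquad E=\mathbb E[u_1u_2+u_1u_3+u_2u_3]=\mathbb E[u_1(z_2+z_3)+u_2z_3].$$
Let $\nu=\Pr[z_1=z_2=z_3]$. The following inequalities hold pointwise:
$$u_2z_3+(u_2z_2-u_2^2)\le[z_2=z_3],$$
$$u_1(z_2+z_3)+[z_2=z_3]+2(u_1z_1-u_1^2)\le1+2[z_1=z_2=z_3].$$
Since $\mathbb E[u_jz_j-u_j^2]=0$, they give $E\le1+2\nu$. The payoff is thus at least $1/\sqrt2-b^2\nu/2\ge(1-\nu)/\sqrt2$.

For the upper bound, give all literals independent random signs. With probability $w$, take a not-all-equal constraint with $u=(0,s,s)$ and $z=(-s,s,s)$, where $s$ is a fair sign. Otherwise take a unit clause with $u=z=1$. For rational $w$ this distribution is calibrated, and $\mathrm{opt}=1$.

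After averaging over the signs of the literals, any rounding sends the forecasts $0$ and $\pm1$ to means $0$ and $\pm b'$, for some $b'$. It therefore pays $w(3-b'^2)/4+(1-w)(1+b')/2$. As $w\to1/\sqrt2$, the maximum of this over $b'$ tends to $1/\sqrt2$.

Finally, the basic relaxation supplies a distribution on $z$ for each constraint, with means $u_j$ that are consistent across constraints. Round to mean $bu_j$, now with $b=2\sqrt3-3$. Unit clauses retain at least the fraction $(1+b)/2=\sqrt3-1$. For a not-all-equal constraint,
$$u_1u_2+u_1u_3+u_2u_3\le\tfrac13\mathbb E(z_1+z_2+z_3)^2=\tfrac13(1+8\nu).$$
Its payoff is at least $\sqrt3-1-2b^2\nu/3\ge(\sqrt3-1)(1-\nu)$. ∎
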